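\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}
\title{On the Number of Identifiable Pitches in Inharmonic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many simultaneous pitches can be identified when each is only approximately harmonic. The fundamentals are drawn independently from a positive Lipschitz density on a fixed range $[1,b]$, $b\ge2$. The partials extend up to frequency $K$, and each may be displaced arbitrarily by at most a fixed $\delta\in(0,1/6)$. As $K\to\infty$, for mixtures of $o(K)$ pitches, there is a sharp limit at $(\log K)/I$ pitches, where $I=-\E\log(1-4\delta/\omega)$. The optimal success probability falls from one to zero along a Gaussian curve with width of order $\sqrt{\log K}$. Below the limit, a harmonic sieve finds the number of pitches and every fundamental to within $O(1/K)$, whatever the displacements. Above it, the displacements can be chosen so that further pitches leave the set of spectral lines unchanged. The same limit holds for $N\ge K^4$ noisy samples with Gaussian amplitudes, under polynomial bounds on dynamic range and noise power. If the displacements are instead independent with a known common density, $K^{1-\epsilon}$ pitches can be recovered. The deterministic and stochastic descriptions of inharmonicity thus differ exponentially in the polyphony that they allow.
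\end{abstract}

\section{Introduction}
Music, overlapping speech, and the vibrations of rotating machines are commonly described as sums of several harmonic sources, and separating them is the task of multi-pitch estimation \cite{CSJJ}. Real sources are somewhat inharmonic. For one source, Elvander, Ding, and Jakobsson \cite{EDJ} quantified the effect with a misspecified Cram\'er--Rao bound, and found that moderate inharmonicity does little harm. In \cite{EJ}, a fundamental frequency for one inharmonic source was defined both for deterministic deviations and for independent random ones. For mixtures, there are local bounds for a fixed number of harmonic sources \cite{CSJJ}, and there are estimators designed to tolerate inharmonicity \cite{EAKJ}. These results leave a more basic question open: how many inharmonic pitches can be identified at all? For exactly harmonic sources with generic fundamentals and a perfectly measured spectrum, there is no limit. The lowest line is a fundamental, so one removes its multiples and repeats. Once every partial has a tolerance, however, a pitch that is absent can be assembled from the partials of those that are present.

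In this work, we answer the question for random fundamentals and arbitrary bounded deviations, asymptotically in the bandwidth. The number of identifiable pitches is logarithmic in the bandwidth, and we find both the constant and the shape of the transition. The limit is attained by a version of the harmonic sieve of Duifhuis, Willems, and Sluyter \cite{DWS}, and it cannot be exceeded with more samples or less noise. We also determine the cost of missed and spurious spectral lines, and show that independent deviations with a known density allow exponentially more pitches. We are not aware of an earlier sharp limit for this problem.

The sieve rejects a candidate when its partials fall in gaps of the spectrum, much as the simplest group testing decoder rejects an item that appears in a negative test \cite{AJS}. The point at which the gaps vanish follows from a first-moment calculation, familiar from random coverings of the circle \cite{Flatto}. The main work is to show that, until then, the gaps expose \emph{every} candidate that is not close to a multiple of a true fundamental. There are about $K$ distinguishable candidates but only $O(\log K)$ random fundamentals, so the gaps are strongly dependent and a second-moment bound for each candidate is insufficient. Questions about dilates of finite sets are studied in \cite{AP,Cz}, where one suitable dilation is sought. Here, one is needed in each of a continuum of finite progressions. We obtain it from a uniform bound on the Fourier transform of a random Riesz product.

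\section{Signal model and identifiability}
Measure frequency in units of the lowest possible fundamental. A \emph{chord} is a list of fundamentals $\omega_1,\dots,\omega_M\in[1,b]$. Each source follows the almost harmonic model of \cite{EDJ}, with partials at
\begin{align}\label{eq:model}
 f_{p,k}=k\omega_p+\Delta_{p,k},\qquad |\Delta_{p,k}|\le\delta,\qquad 1\le k\le K/\omega_p .
\end{align}
The offsets $\Delta_{p,k}$ are otherwise arbitrary, and partials of different sources may coincide. We first suppose that the set of line frequencies is observed with at most $D$ missed or spurious lines. Noisy samples are treated in Theorem~\ref{th:noise}.

Throughout, $b\ge2$, $0<\delta<1/6$, $0<\nu<1$, and $C_0\ge b$ are fixed, and $D$ is an integer with $0\le D\le K^\nu$. The fundamentals are independent, with a fixed density that is positive and Lipschitz on $[1,b]$. All limits are as $K\to\infty$.

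\begin{definition}[Recovery]
A finite set $\Lambda$ is \emph{admissible} for a chord if, for some offsets satisfying \eqref{eq:model}, the symmetric difference of $\Lambda$ and $\{f_{p,k}\}$ has at most $D$ elements. An estimate \emph{recovers} the chord if it is a set of at most $M$ numbers within Hausdorff distance $C_0/K$ of $\{\omega_1,\dots,\omega_M\}$. We let $\Pi(M)$ be the supremum, over all estimators, of the probability that the chord is recovered from every admissible $\Lambda$.
\end{definition}

These estimators may know $M$ and the density, although ours uses neither. A frequency can be shared with source $p$ only if its nominal position is within $2\delta$ of $\omega_p\Z$. The remaining positions make up a fraction $1-4\delta/\omega_p$ of the axis. We therefore define the \emph{load} of the chord as
\begin{align}
 J=\sum_{p=1}^M\iota(\omega_p),\qquad \iota(\omega)=-\log(1-4\delta/\omega),
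\end{align}
and let $I$ and $V>0$ be the mean and variance of $\iota(\omega_1)$. Note that $4\delta/b\le\iota\le\log3$. We also write
\begin{align*}
 L=\log K,\qquad L_D=\log\frac{K}{D+1},\qquad W=(\log L)^4,\qquad \eta=L^{-3}.
\end{align*}

\section{The harmonic sieve and performance limits}
\begin{definition}[Sieve]
A multiple $k\omega\in(K/10,K)$ of a candidate $\omega\in[1,b]$ is a \emph{miss} if its distance to $\Lambda$ exceeds $\delta+\eta$. Accept the candidates with at most $D$ misses. As long as accepted candidates remain, output the smallest one, and discard all candidates at distance less than $K^{-3/4}$ from its positive integer multiples.
\end{definition}

The accepted set is closed, and is found by sorting $O(K|\Lambda|+K)$ interval endpoints. Our main result is that this procedure is optimal to second order. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Polyphony limit]\label{th:main}
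Let $M=o(K)$. Outside an event of probability $o(1)$, the following hold.
\begin{enumerate}
\item[(i)] If $J\le L_D-W$, then, for every admissible $\Lambda$, the sieve outputs exactly $M$ numbers, one within $b/(2K)$ of each fundamental.
\item[(ii)] If $J\ge L_D+W$, there is a set $\Lambda_*$, depending only on $\omega_1,\dots,\omega_{M-1}$, that is admissible for every chord containing these $M-1$ fundamentals.
\end{enumerate}
Moreover,
\begin{align}\label{eq:limit}
 \Pi(M)=\Phi\left(\frac{L_D-MI}{\sqrt{VL_D/I}}\right)+o(1),
\end{align}
and the sieve attains this value.
\end{theorem}

Thus, a change of $O((\log\log K)^4)$ in the load separates complete recovery from the masking of any number of additional sources. The proof rests on two propositions, both uniform in $M$.

\begin{proposition}[Gaps expose all false pitches]\label{pr:gaps}
There is a constant $c>0$ such that, outside an event of probability $o(1)$, the following holds if $J\le L-W$. Every $\omega\in[1,b]$ satisfying
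\begin{align}\label{eq:false}
 |\omega-n\omega_p|\ge b/(2K)\quad\text{for all $p$ and all integers $n\ge1$}
\end{align}
has at least $cKe^{-J}$ multiples in $(K/10,K)$ at distance more than $2\delta+2\eta$ from $\bigcup_p\omega_p\Z$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:gaps}.
\end{proof}

\begin{proposition}[Masking]\label{pr:mask}
Outside an event of probability $o(1)$, a chord with $J\ge L_D+W/2$ has an admissible set $\Lambda_*$ such that every point of $[1,K]$ is within $\delta$ of $\Lambda_*$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:mask}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In case (i), $M=O(L)$. Each true fundamental has at most $D$ misses and is accepted. A candidate satisfying \eqref{eq:false} has at least $c(D+1)e^W>2D$ multiples farther than $\delta+2\eta$ from all $f_{p,k}$. Each spurious line is within $\delta+\eta$ of at most one of them, so the candidate is rejected. Hence, every accepted point is within $b/(2K)$ of some $n\omega_p$, and we say that it belongs to source $p$.

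With probability $1-O(M^2K^{-1/2})$, we have $|\omega_p-n\omega_q|>K^{-1/2}$ for all $p\ne q$ and $n\ge1$. Suppose that the sources found so far have had all their points discarded, and that all other fundamentals remain. The smallest remaining point belongs to a new source $p$ and is at most $\omega_p$, so it has $n=1$. The next deletion removes all points belonging to $p$ and no other fundamental. This proves (i) by induction.

For (ii), apply Proposition~\ref{pr:mask} to the first $M-1$ sources, whose load is at least $J-\log3$. Every partial of every further source can be placed on a point of $\Lambda_*$.

An estimator applied to $\Lambda_*$ returns a set that is independent of $\omega_M$. If it has at most $M$ elements, the probability that one is within $C_0/K$ of $\omega_M$ is $O(M/K)$. Therefore,
\begin{align*}
 \PP(J\le L_D-W)-o(1)\le\Pi(M)\le\PP(J<L_D+W)+o(1).
\end{align*}
As $L_D$ is of order $L$ and $W=o(\sqrt L)$, the central limit theorem gives \eqref{eq:limit} when $L_D-MI=O(\sqrt L)$. If $|L_D-MI|/\sqrt L\to\infty$, Chebyshev's inequality gives it. The general case follows by passing to subsequences.
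\end{proof}

We next consider sampled data. Let
\begin{align}\label{eq:samples}
 y_t=\sum_{p,k}\alpha_{p,k}\,e^{i\pi f_{p,k}t/K}+e_t,\qquad t=0,\dots,N-1,
\end{align}
where all $\alpha_{p,k}$ and $e_t$ are independent circularly symmetric Gaussian variables. The amplitudes have unknown variances in $[1,K]$, and the noise has variance $\sigma^2\le K$. For a given estimator and chord, take the infimum of the recovery probability over offsets and amplitude variances. Let $\Pi_N(M)$ be the supremum, over estimators, of its average over the chord.

\begin{theorem}[Noisy samples]\label{th:noise}
Let $M=o(K)$. Uniformly in $N\ge K^4$ and $0\le\sigma^2\le K$, $\Pi_N(M)$ is given by the right-hand side of \eqref{eq:limit} with $D=0$. It is attained by applying the sieve to a thresholded periodogram. The upper bound holds for every $N$.
\end{theorem}
\begin{proof}
For the lower bound, we may assume $M=O(L)$. Let $Y(f)=N^{-1}\sum_ty_te^{-i\pi ft/K}$ on the $N$ grid points $f\in(2K/N)\Z\cap[0,2K)$, and set $\Lambda=\{f:|Y(f)|>1/K\}$. At a grid point nearest to a partial, $Y(f)$ is circularly Gaussian with variance at least $4/\pi^2$. All such points thus lie in $\Lambda$, except with probability $O(MK\cdot K^{-2})$. At a grid point farther than $\eta$ from all partials, the variance is at most
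\begin{align*}
 MK\cdot K\left(\frac{K}{N\eta}\right)^2+\frac KN\le\frac{2K}{N}.
\end{align*}
No such point lies in $\Lambda$, except with probability $Ne^{-N/(2K^3)}=o(1)$. Hence, true fundamentals have no misses, whereas the multiples in Proposition~\ref{pr:gaps} are misses. The proof of Theorem~\ref{th:main}(i) now applies.

For the upper bound, use $\Lambda_*$ from Theorem~\ref{th:main}(ii). Place each partial of source $M$ on a partial of another source. These host partials are distinct, since $\omega_M>2\delta$. Give the hosts and the partials of source $M$ variance $1$, and all other partials variance $2$. The law of the samples then does not depend on $\omega_M$, and the previous argument applies.
\end{proof}

\begin{remark}
Exact coincidences are not essential in Theorem~\ref{th:noise}. For $\sigma>0$, the law of \eqref{eq:samples} is continuous in total variation as a function of the offsets. Requiring distinct partials therefore leaves $\Pi_N(M)$ unchanged.
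\end{remark}

\begin{remark}
Proposition~\ref{pr:gaps} needs both $\delta<1/6$ and some genericity of the chord. Every multiple of $4\omega_p/3$ is within $\omega_p/3$ of $\omega_p\Z$, so one source suffices to cover a false pitch when $\delta\ge\omega_p/6$. Further, let $\omega_p=\omega/(1+p\epsilon)$ for a small $\epsilon>0$. By Dirichlet's approximation theorem, every $k\omega$ is within $b/(M+1)$ of some $\omega_p\Z$. Thus, $\lceil b/(2\delta)\rceil$ specially tuned sources cover $\omega$ at every bandwidth.
\end{remark}

The outcome is very different if the offsets are independent random variables, in the spirit of the stochastic model of \cite{EJ}.

\begin{proposition}[Independent offsets]\label{pr:random}
Let $D=0$, and let the offsets be independent of each other and of the chord, with a known common density on $[-\delta,\delta]$. For each $\epsilon>0$, there are a constant $C_0$ and an estimator that recovers the chord with probability $1-o(1)$ whenever $M\le K^{1-\epsilon}$.
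\end{proposition}
\begin{proof}
See Appendix~\ref{ap:random}.
\end{proof}

\section{Numerical values}
For fundamentals uniform on one octave,
\begin{align*}
 I=2\log2-(2-4\delta)\log(2-4\delta)+(1-4\delta)\log(1-4\delta).
\end{align*}
For $\delta=0.1$, $0.05$, and $0.01$, this gives $I\approx0.328$, $0.150$, and $0.028$. Doubling the bandwidth then raises the threshold $L_D/I$ by about $2.1$, $4.6$, and $25$ pitches, respectively, and doubling $D+1$ lowers it by the same amount. These numbers evaluate the asymptotic formula. We have not simulated the sieve, and our error terms do not certify the formula at the values of $K$ typical of audio.

\appendices
\section{Proof of Proposition~\ref{pr:gaps}}\label{ap:gaps}
Below, $K$ is large, and $c,C>0$ depend only on the fixed parameters. Write $\chi(\theta)=e^{2\pi i\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to $\Z$. Any $M_0=\lceil bL/(2\delta)\rceil$ sources have load at least $2L$, so we may assume $M\le M_0$.

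Let $T_p=1/\omega_p$ and $\bT=(T_1,\dots,T_M)$. Divide $[1/b,1]$ into equal cells with length between $\eta/2$ and $\eta$, and let $t_p$ be the left endpoint of the cell containing $T_p$. Then,
\begin{align*}
 J^\circ=-\sum_p\log(1-4\delta t_p)\quad\text{satisfies}\quad 0\le J-J^\circ=O(M\eta)=o(1).
\end{align*}
Given the cells, the $T_p$ are independent. Their densities have supremum and total variation on $\mathbb R$ at most $C/\eta\le L^4$. Consequently, for $x>0$, conditionally on the cells,
\begin{align}\label{eq:equi}
 |\E\chi(xT_p)|\le L^4/x,\qquad\text{and the density of $xT_p$ modulo one is within $L^4/x$ of $1$.}
\end{align}
In the rest of this appendix, we condition on cells with $J^\circ\le L-W$. All estimates are uniform over such cells.

\begin{proof}[Proof of Proposition~\ref{pr:gaps}]
\emph{Step 1: a weighted count of gaps.} Put $\beta_p=2\delta t_p+4\eta$, $\rho_p=1-2\beta_p\ge1/3$, and $H=\lceil L^8\rceil$. Let $g_p$ be the convolution, modulo one, of the indicator of $\{\|\theta\|\ge\beta_p\}$ with the probability density proportional to $\cos^{2H}(\pi\theta)$. The mass of this density on $\|\theta\|\ge\eta$ is at most $C\sqrt H e^{-cH\eta^2}\le K^{-3}$. Thus, $g_p$ is an even trigonometric polynomial of degree at most $H$, with mean $\rho_p$ and values in $[0,1]$, and
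\begin{align}\label{eq:g}
 g_p(\theta)\le K^{-3}\ \text{ if }\|\theta\|\le\beta_p-\eta,\qquad
 g_p(\theta)\ge\tfrac12\ \text{ if }\|\theta\|\ge\beta_p+\eta .
\end{align}
In particular, $g_p(xT_p)\le K^{-3}$ if $x$ is within $2\delta+2\eta$ of $\omega_p\Z$. Also, $\prod_p\rho_p=(1+o(1))e^{-J}$.

Write $h_p(\theta)=g_p(\theta)/\rho_p=\sum_n\gamma_{p,n}\chi(n\theta)$. Using $|\sin(\pi n\rho_p)|\le|n|\sin(\pi\rho_p)$ and $g_p^2\le g_p$,
\begin{align}\label{eq:coef}
 \gamma_{p,0}=1,\qquad |\gamma_{p,n}|\le\frac{\sin\pi\rho_p}{\pi\rho_p}\le0.83\quad(n\ne0),\qquad \sum_n|\gamma_{p,n}|^2\le\frac1{\rho_p}.
\end{align}
Fix a smooth probability density $w$, positive exactly on $(1/10,1)$, whose transform $\hat w(u)=\int w(x)\chi(-ux)\,dx$ obeys $|\hat w(u)|\le Ce^{-c\sqrt{|u|}}$. The usual bump function has this property. For $m\in\Z^M$, let $\gamma(m)=\prod_p\gamma_{p,m_p}$, and define
\begin{align}\label{eq:F}
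 F(\tau)=\frac1K\int w(x/K)\prod_ph_p(xT_p)\,\chi(-\tau x)\,dx=\sum_m\gamma(m)\,\hat w\big(K(\tau-m\cdot\bT)\big).
\end{align}
For a candidate $\omega$, Poisson summation gives
\begin{align}\label{eq:S}
 S(\omega):=\frac\omega K\sum_kw(k\omega/K)\prod_ph_p(k\omega T_p)=\sum_{n\in\Z}F(n/\omega).
\end{align}
It suffices to prove that $S(\omega)\ge c$ for all $\omega$ satisfying \eqref{eq:false}. Indeed, then $\sum_kw(k\omega/K)\prod_pg_p(k\omega T_p)\ge cKe^{-J}$. Each term is bounded, and the multiples within $2\delta+2\eta$ of $\bigcup_p\omega_p\Z$ contribute $O(K^{-2})$ in total.

\emph{Step 2: terms involving many sources are negligible.} Let $F^{[s]}$ be the part of the sum in \eqref{eq:F} in which $m$ has exactly $s$ nonzero entries. Multiplying every $\gamma_{p,n}$ with $n\ne0$ by a complex number $z$ changes $F$ into $F^z=\sum_{s=0}^Mz^sF^{[s]}$. Take $|z|=R=\exp(W/(4M_0))$, which tends to one. By \eqref{eq:coef}, the new coefficients have modulus at most one, and the product of their squared $\ell_2$ norms is at most
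\begin{align*}
 R^{2M}\prod_p\rho_p^{-1}\le(1+o(1))e^{W/2+J^\circ}\le K .
\end{align*}
Apply Lemma~\ref{le:sup} below to the $M+1$ values $z=R\chi(l/(M+1))$, $0\le l\le M$. With probability $1-O(1/L)$, all satisfy $\sup|F^z|\le e^{C(\log L)^2}$. Since $F^{[s]}$ is the average of $z^{-s}F^z$ over these values,
\begin{align*}
 \sup|F^{[s]}|\le R^{-s}e^{C(\log L)^2}.
\end{align*}
With $s_0=L/(\log L)^{3/2}$, we have $R^{-s_0}\le e^{-c(\log L)^{5/2}}$, and hence
\begin{align}\label{eq:long}
 \sum_{s>s_0}\sup|F^{[s]}|\le L^{-20}.
\end{align}
Let $\mathcal M$ be the set of $m\in\{-H,\dots,H\}^M$ with at most $s_0$ nonzero entries. Its size is at most $(1+2HM)^{s_0}=K^{o(1)}$.

\emph{Step 3: a candidate satisfies at most one relation.} Put $n_1=b(MH+1)=O(L^9)$. The terms of \eqref{eq:S} with $|n|>n_1$ contribute at most
\begin{align*}
 C(2H+1)^M\sum_{|n|>n_1}e^{-c\sqrt{K(|n|/b-MH)}}=o(1).
\end{align*}
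Together with \eqref{eq:long}, this shows that, uniformly in $\omega$,
\begin{align}\label{eq:short}
 S(\omega)=\sum_{|n|\le n_1}\sum_{m\in\mathcal M}\gamma(m)\,\hat w\big(K(n/\omega-m\cdot\bT)\big)+o(1).
\end{align}
Call a pair $(n,m)$ in this sum \emph{resonant} if $|n/\omega-m\cdot\bT|\le K^{-1/2}$. The moduli of all other terms sum to at most $K^{o(1)}e^{-cK^{1/4}}=o(1)$.

Consider the nonzero vectors $v=n'm-nm'$ formed from two pairs in the sum. There are $K^{o(1)}$ of them, and each has $\PP(|v\cdot\bT|\le K^{-1/3})\le2L^4K^{-1/3}$. Thus, with probability $1-o(1)$, all satisfy $|v\cdot\bT|>K^{-1/3}$. This event does not involve $\omega$, and the rest of the argument is deterministic.

Every nonzero $m\in\mathcal M$ is such a vector $v$, so a resonant pair other than $(0,0)$ has $n\ne0$. It also has $m\ne0$, as $1/\omega\ge1/b$. Two resonant pairs satisfy $|(n'm-nm')\cdot\bT|\le2n_1K^{-1/2}$, and therefore $n'm=nm'$. If $(0,0)$ is the only resonant pair, then $S(\omega)=1+o(1)$, and we are done. Otherwise, all resonant pairs are integer multiples of one primitive pair $(n_*,m_*)$, which is itself resonant and has $n_*\ge1$.

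Set $u=K(n_*/\omega-m_*\cdot\bT)$. If $\gamma(lm_*)\ne0$, then $lm_*\in\mathcal M$ and $|ln_*|\le b(MH+HK^{-1/2})\le n_1$, so this multiple occurs in \eqref{eq:short}. Hence,
\begin{align}\label{eq:one}
 S(\omega)=\sum_{l\in\Z}\gamma(lm_*)\hat w(lu)+o(1)=\int w(x)\Psi(ux)\,dx+o(1).
\end{align}
Here, $\Psi$ is the density of $\sum_pm_{*,p}\Theta_p$ modulo one, for independent $\Theta_p$ with densities $h_p$. It is even, with Fourier coefficients $\gamma(lm_*)$.

\emph{Step 4: one relation cannot hide a false pitch.} Let $\kappa=(1/3-2\delta)/2>0$. By \eqref{eq:g}, $h_p\ge1/2$ on the arc of length $1/3+2\kappa$ centered at $1/2$. The density of $2\Theta_p$ is then at least $1/4$ on an arc of twice that length centered at $0$. For $|l|\ge3$, the density of $l\Theta_p$ is at least $\lfloor|l|/3\rfloor/(2|l|)\ge1/10$ everywhere. If densities are bounded below on arcs, their convolution is bounded below on any fixed smaller arc concentric with the sum of those arcs. We will also use that a subset of $(1/10,1)$ with measure bounded below has $w$-mass bounded below. Let $|m_*|_1=\sum_p|m_{*,p}|$.

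If $|m_*|_1\ge3$, choose at most three entries whose moduli sum to at least three. The corresponding arcs have total length at least $1+6\kappa$, so the partial sum has density at least $c$ everywhere. Further convolutions preserve this bound. Hence, $\Psi\ge c$.

If $|m_*|_1=2$, then $\Psi(\theta)\ge c$ for $\|\theta\|\le1/3$. For $|u|\le2$, this includes $\theta=ux$ for all $x\in(1/10,1/6)$. For $|u|>2$, $ux$ traverses more than a full period as $x$ ranges over $(1/10,1)$, so it includes a proportion of these $x$ that is bounded below.

If $|m_*|_1=1$, then $m_*\cdot\bT=T_p$ for some $p$, since $n_*\ge1$, and $\Psi=h_p$. By \eqref{eq:false},
\begin{align*}
 |u|=\frac{KT_p}{\omega}|n_*\omega_p-\omega|\ge\frac{T_p}2>3\delta T_p .
\end{align*}
By \eqref{eq:g}, $\Psi(\theta)\ge1/2$ when $\|\theta\|\ge\frac52\delta T_p$, and $\frac52\delta T_p<\frac5{12}$. For $|u|\le1/2$, take $x\in(5/6,1)$. For $1/2<|u|\le2$, take the $x$ with $|u|x\in(5/12,1/2)$. For $|u|>2$, use full periods as before.

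In each case, the integral in \eqref{eq:one} is at least $c$, which completes the proof.
\end{proof}

The proof of the lemma repeatedly doubles an exponent by separating the largest term of a sum. This device resembles the Hoffmann-J{\o}rgensen inequality \cite{HJ}, but only uses a bound for pairs of terms.

\begin{lemma}\label{le:sup}
Let $\gamma_{p,n}$, for $p\le M\le M_0$ and $|n|\le H$, be any deterministic complex numbers with $\gamma_{p,0}=1$ and $|\gamma_{p,n}|\le1$. Put $G_p=\sum_n|\gamma_{p,n}|^2$, and suppose that $\prod_pG_p\le K$. Define $h_p$ and $F$ from these coefficients as above. Then, $\sup|F|\le e^{C(\log L)^2}$ with probability at least $1-L^{-2}$.
\end{lemma}
\begin{proof}
Let $F_j$ be defined by \eqref{eq:F} using only $p\le j$, so that
\begin{align*}
 F_0(\tau)=\hat w(K\tau),\qquad F_j(\tau)=\sum_{|n|\le H}\gamma_{j,n}F_{j-1}(\tau-nT_j).
\end{align*}
Set $A_q(j)=\int|F_j|^q\,d\tau$ and $v_j=K^{-1}\prod_{p\le j}G_p$, and note that $v_{j-1}\le v_j\le1$. For $q=2,4,8,\dots$, we construct deterministic $B_q\ge1$ such that, with high probability,
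\begin{align}\label{eq:ind}
 A_q(j)\le B_qv_j\qquad\text{for all }0\le j\le M.
\end{align}
For $x\ge K/10$, \eqref{eq:equi} and the Cauchy--Schwarz inequality give
\begin{align*}
 \E|h_p(xT_p)|^2\le G_p\left(1+10(2H+1)L^4/K\right).
\end{align*}
By Plancherel's theorem and independence, $\E A_2(j)\le Cv_j$. By Markov's inequality, \eqref{eq:ind} holds for $q=2$ with $B_2=L^5$, except with probability $L^{-3}$.

Now let $q<L$. Among complex numbers $z_{-H},\dots,z_H$, let $z'\ge z''$ be the two largest moduli, so that $|\sum z_n|\le z'+2Hz''$. This is at most $(1+1/(2qM))z'$ if $2Hz''\le z'/(2qM)$, and at most $6qMHz''$ otherwise. Thus,
\begin{align*}
 \Big|\sum_nz_n\Big|^{2q}\le e^{1/M}\sum_n|z_n|^{2q}+(6qMH)^{2q}\sum_{n\ne n'}|z_nz_{n'}|^q .
\end{align*}
Apply this to the recursion for $F_j$, integrate in $\tau$, and average over $T_j$. For $n\ne n'$, the map $(\tau,T_j)\mapsto(\tau-nT_j,\tau-n'T_j)$ has determinant of modulus at least one, and the density of $T_j$ is at most $L^4$. Since $\sum_n|\gamma_{j,n}|^{2q}\le G_j$, we obtain
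\begin{align*}
 \E\left[A_{2q}(j)\mid T_1,\dots,T_{j-1}\right]\le e^{1/M}G_jA_{2q}(j-1)+L^{Cq}A_q(j-1)^2 .
\end{align*}
Let $X_j=A_{2q}(j)/v_j$ if the inequality in \eqref{eq:ind} holds at all indices less than $j$, and $X_j=0$ otherwise. Then, $X_0=\int|\hat w|^{2q}\le C$. As $v_{j-1}^2\le v_j$,
\begin{align*}
 \E X_j\le e^{1/M}\E X_{j-1}+L^{Cq}B_q^2,
\end{align*}
so $\E X_j\le CML^{Cq}B_q^2$ for all $j$. By Markov's inequality, \eqref{eq:ind} passes from $q$ to $2q$ with $B_{2q}=L^{C'q}B_q^2$, at an additional failure probability of at most $L^{-3}$. The constant $C'$ does not depend on $q$.

Each doubling increases $q^{-1}\log B_q$ by $O(\log L)$. After $O(\log L)$ steps, we reach $q\in[L,2L)$ with $A_q(M)^{1/q}\le e^{C(\log L)^2}$, and with total failure probability at most $L^{-2}$. Finally, $F$ is the Fourier transform of a function supported in $[0,K]$, so Bernstein's inequality gives $\sup|F'|\le2\pi K\sup|F|$. Therefore, $|F|\ge\frac12\sup|F|$ on an interval of length $1/(2\pi K)$, and
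\begin{align*}
 \sup|F|\le2(2\pi K)^{1/q}A_q(M)^{1/q}\le e^{C(\log L)^2}.
\end{align*}
\end{proof}

\section{Proof of Proposition~\ref{pr:mask}}\label{ap:mask}
\begin{proof}
We may again assume $M\le M_0$, since the first $M_0$ sources have sufficient load and the partials of the others can be placed on $\Lambda_*$. We may also assume $M\ge cL$, as the hypothesis on $J$ otherwise fails. Let $U$ be the multiset of nominal partials $k\omega_p\le K$. Consider the test intervals $[1,1+2\delta]$, $[K-2\delta,K]$, and all $[l\eta,l\eta+4\delta-2\eta]\subset[1,K]$ with $l\in\Z$. Call one \emph{deficient} if it contains fewer than two points of $U$.

A source has at most one nominal partial in a test interval $Q$. Its density is bounded below on $[1,2]$, so it has one there with probability at least
\begin{align*}
 c\int_Q\ \sum_{x/2\le k\le x}\frac1k\,dx\ge\frac{c|Q|}{2}.
\end{align*}
Each test interval is thus deficient with probability at most $M(1-c)^{M-1}\le K^{-c'}$. Hence, with probability $1-o(1)$, neither the two end intervals nor any of the $O(L^{13})$ intervals starting below $L^{10}$ is deficient.

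For the others, condition on the cells of Appendix~\ref{ap:gaps}, where now $J^\circ\ge L_D+W/3$. If source $p$ has no partial in $[x,x+4\delta-2\eta]$, then $[xT_p,xT_p+(4\delta-2\eta)t_p]$ contains no integer. For $x\ge L^{10}$, \eqref{eq:equi} bounds the probability of this by $1-4\delta t_p+O(\eta)$. A deficient interval is avoided by at least $M-1$ sources, which has probability at most $CMe^{-J^\circ}$. The expected number of these deficient intervals is at most
\begin{align*}
 CKMe^{-J^\circ}/\eta\le C(D+1)L^4e^{-W/3}=o(D+1).
\end{align*}
With probability $1-o(1)$, there are therefore fewer than $(D+1)/2$ deficient intervals in all. Add two artificial points to $U$ in each, for a total of at most $D$.

Order the resulting points as $u_1\le\dots\le u_n$. Every open subinterval of $[1,K]$ of length $4\delta$ contains a test interval. Thus, $u_{i+2}-u_i\le4\delta$, $u_2\le1+2\delta$, and $u_{n-1}\ge K-2\delta$. For $i\le j$, it follows that
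\begin{align}
 u_j&\le u_i+2\delta(j-i+1), & u_j&\le1+2\delta j,\label{eq:up}\\
 K&\le u_i+2\delta(n-i+1), & K&\le1+2\delta n.\label{eq:down}
\end{align}
Set $f_0=1-\delta$ and $f_j=\min(u_j+\delta,f_{j-1}+2\delta)$. Then, $f_j$ is the least of $1-\delta+2\delta j$ and the numbers $u_i+\delta+2\delta(j-i)$, $i\le j$. By \eqref{eq:up}, $|f_j-u_j|\le\delta$, and by \eqref{eq:down}, $f_n\ge K-\delta$. Also, $f_1\le1+\delta$ and $f_j-f_{j-1}\le2\delta$. Hence, every point of $[1,K]$ is within $\delta$ of $\Lambda_*=\{f_1,\dots,f_n\}$. This set is admissible, with the artificial points as its only possible spurious lines.
\end{proof}

\section{Proof of Proposition~\ref{pr:random}}\label{ap:random}
The estimator looks for peaks in the Fourier transform of $\Lambda$, as has been done for interleaved pulse trains \cite{OMM} and randomly perturbed lattices \cite{Yakir}.
\begin{proof}
The partials are almost surely distinct. Let $\varphi(\tau)=\E\chi(\tau\Delta_{1,1})$, whose real part is at least $1/2$ for $|\tau|\le1$, and let $\psi(u)=(\sin\pi u)^2/(\pi u)^2$. With $B_0=K/(2b)$ and $B_0\le B\le K$, define
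\begin{align*}
 Z_B(\tau)=\operatorname{Re}\left[\frac{2}{B\varphi(\tau)}\sum_{f\in\Lambda}(1-f/B)_+\,\chi(\tau f)\right].
\end{align*}
Evaluating the weights $(1-f/B)_+$ at the nominal partials changes this by $O(M/K)$. Given the chord, Poisson summation then yields
\begin{align*}
 \E Z_B(\tau)=\sum_pT_p\sum_{n\in\Z}\psi\big(B(\tau-nT_p)\big)+O(M/K).
\end{align*}
For $\tau\in[1/b,1]$, put $Z(\tau)=\sum_{1\le d\le2b}\mu(d)Z_{dB_0}(\tau/d)$, where $\mu$ is the M\"obius function. In its mean, the terms with $2\le dn\le2b$ cancel, and those with $dn\le0$ or $dn>2b$ contribute $O(M/K^2)$. Further, $Z(\tau)$ is a sum of at most $MK$ independent terms of size $O(1/K)$. By Hoeffding's inequality, with probability $1-o(1)$,
\begin{align*}
 Z(\tau)=\sum_pT_p\,\psi\big(B_0(\tau-T_p)\big)+o(1)
\end{align*}
simultaneously on the grid $K^{-1}\Z\cap[1/b,1]$.

Let $r=\lceil2/\epsilon\rceil$. Except with probability $CK(CM/K)^r=o(1)$, no interval of length $1/K$ contains more than $r$ periods. As $0\le\psi(u)\le(\pi u)^{-2}$, there is $C_1=C_1(\epsilon,b)$ such that $Z<1/(2b)$ at all grid points farther than $C_1/K$ from every period. As $\psi(u)>0.8$ for $|u|\le1/4$, we have $Z>1/(2b)$ at all grid points within $1/K$ of a period. A maximal $3C_1/K$-separated subset of the grid points with $Z>1/(2b)$ thus has at most $M$ elements, and lies within Hausdorff distance $(3C_1+1)/K$ of the periods. Its reciprocals recover the chord with $C_0=b^2(3C_1+1)$.
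\end{proof}

\begin{thebibliography}{99}
\bibitem{CSJJ} M.~G. Christensen, P.~Stoica, A.~Jakobsson, and S.~H. Jensen, ``Multi-pitch estimation,'' \emph{Signal Processing}, vol.~88, no.~4, pp.~972--983, 2008.
\bibitem{EDJ} F.~Elvander, J.~Ding, and A.~Jakobsson, ``On harmonic approximations of inharmonic signals,'' in \emph{Proc. IEEE ICASSP}, 2020, arXiv:1910.07016.
\bibitem{EJ} F.~Elvander and A.~Jakobsson, ``Defining fundamental frequency for almost harmonic signals,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020, arXiv:2003.10767.
\bibitem{EAKJ} F.~Elvander, S.~I. Adalbj\"ornsson, J.~Karlsson, and A.~Jakobsson, ``Using optimal transport for estimating inharmonic pitch signals,'' in \emph{Proc. IEEE ICASSP}, 2017.
\bibitem{DWS} H.~Duifhuis, L.~F. Willems, and R.~J. Sluyter, ``Measurement of pitch in speech: An implementation of Goldstein's theory of pitch perception,'' \emph{J. Acoust. Soc. Am.}, vol.~71, 1982.
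\bibitem{AJS} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019.
\bibitem{Flatto} L.~Flatto, ``A limit theorem for random coverings of a circle,'' \emph{Israel J. Math.}, vol.~15, 1973.
\bibitem{AP} N.~Alon and Y.~Peres, ``Uniform dilations,'' \emph{Geom. Funct. Anal.}, vol.~2, 1992.
\bibitem{Cz} S.~Czerwi\'nski, ``Random runners are very lonely,'' \emph{J. Combin. Theory Ser. A}, vol.~119, 2012.
\bibitem{HJ} J.~Hoffmann-J{\o}rgensen, ``Sums of independent Banach space valued random variables,'' \emph{Studia Math.}, vol.~52, 1974.
\bibitem{OMM} R.~J. Orsi, J.~B. Moore, and R.~E. Mahony, ``Spectrum estimation of interleaved pulse trains,'' \emph{IEEE Trans. Signal Process.}, vol.~47, 1999.
\bibitem{Yakir} O.~Yakir, ``Recovering the lattice from its random perturbations,'' \emph{Int. Math. Res. Not.}, 2022.
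\end{thebibliography}
\end{document}
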